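\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\overline{\mathsf U}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\newcommand{\M}{\mathcal M}
\newcommand{\tW}{\widetilde W}
\newcommand{\ta}{\widetilde a}

\title{Clustering, Locality and the Emergence of Segregation\\ in Swap Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Schelling's model is meant to explain how a well-mixed city becomes segregated. In its strategic version, the Swap Schelling Game, two agents exchange locations if this raises the fraction of same-type neighbors for both. Work on these games has studied which equilibria exist and how bad they can be. Since equilibria need not be segregated, this leaves open whether selfish swaps actually create segregation.

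We give two positive answers, for two types, an independent random initial coloring with any fixed minority share, and profitable swaps in random order. First, let only neighbors swap. On cycles and toroidal grids of any dimension, with Moore neighborhoods of radius $w$ and side length at least $4w+2$, the expected average utility rises by a constant that depends neither on $w$ nor on the side length. Second, let all pairs swap. On \emph{every} $d$-regular graph on $n$ vertices with $d\to\infty$ and $d=o(n)$, it rises by at least a constant times the clustering coefficient $\kappa$, up to an $o(1)$ term. For equally likely types it reaches at least $\frac12+\frac{\kappa}{2\pi}-o(1)$, and the coefficient of $\kappa$ is optimal up to a factor of $\pi$. Both results rest on a monotonicity formula for swap dynamics that holds on all regular graphs.
\end{abstract}

\section{Introduction}

Residential segregation can arise without anybody planning it. Schelling~\cite{Sch71} demonstrated this by placing agents of two types at random on a line or a checkerboard and letting them move according to the composition of their neighborhoods. His finding concerns a process: the city starts out mixed and ends up segregated.

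Game-theoretic versions of the model~\cite{CLM18,E19,A20} treat the residents as utility maximizers. In the Swap Schelling Game of Agarwal et al.~\cite{A20}, every vertex of a graph hosts one agent, and two agents swap if both obtain a larger fraction of same-type neighbors. Bil\`o, Bil\`o, Lenzner and Molitor~\cite{BBLM} asked how the outcome depends on the topology and on \emph{locality}, the restriction that only neighbors may swap. They studied equilibrium existence, convergence and the Price of Anarchy. On $d$-regular graphs, for example, the local Price of Anarchy is $2+1/\lfloor d/2\rfloor$. The equilibria behind this bound are no more segregated than a random placement. A worst-case analysis therefore cannot decide whether Schelling's phenomenon occurs in the game.

This paper studies the equilibria that selfish swaps reach from a random start. The difficulty lies in large neighborhoods. Initially, two neighborhoods of size $d$ typically differ in composition by $O(d^{-1/2})$, so the first swaps gain very little. To obtain segregation that does not vanish with $d$, the dynamics must amplify these differences by a factor of order $\sqrt d$. They might instead level the differences out, or settle in a pattern so fine that every neighborhood stays mixed. We prove that the amplification takes place.

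\subsection{Model, Definitions and Notation}

Let $G=(V,E)$ be a simple $d$-regular graph on $n$ vertices. Let $N_v$ be the neighborhood of $v$, and let $P$ be the adjacency matrix divided by $d$. Put $\kappa_{uv}=|N_u\cap N_v|/d$. The \emph{clustering coefficient} $\kappa$ is the average of $\kappa_{uv}$ over all edges. It differs from the usual one by the factor $(d-1)/d$.

The \emph{torus} $\mathcal T(D,L,w)$ has vertex set $(\mathbb Z/L\mathbb Z)^D$, and two distinct vertices are adjacent if their $\ell_\infty$-distance is at most $w$. For $w=1$, this is the cycle if $D=1$ and the toroidal $8$-grid if $D=2$.

A \emph{strategy profile} is described by its coloring $\sigma\in\{0,1\}^V$, where $1$ means orange and $0$ means blue. The \emph{utility} of an agent is the fraction of her neighbors that share her color. The \emph{average utility} $\U(\sigma)$ is the social welfare divided by $n$. It equals the fraction of monochromatic edges and is our measure of segregation. A swap is \emph{profitable} if it strictly increases the utility of both agents, and \emph{local} if they are neighbors. A profile with no profitable (local) swap is a \emph{(local) swap equilibrium}.

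Fix a minority share $p\in(0,\frac12]$ and let $q=1-p$. We use the normalized inner product $\ip fg=\frac1n\sum_vf_vg_v$ and the corresponding normalized norms. Define
\[
\eta=\sigma-p\one,\qquad x=P\eta .
\]
Thus $p+x_v$ is the fraction of orange neighbors of $v$, and
\begin{equation}\label{eq:U}
\U(\sigma)=p^2+q^2+2(p-q)\ip{\eta}{\one}+2\ip{\eta}{x}.
\end{equation}
If an orange agent on $u$ swaps with a blue agent on $v$, then both utilities change by $x_v-x_u-P_{uv}$, and $\ip\eta x$ changes by $\frac2n(x_v-x_u-P_{uv})$. Hence every profitable swap increases $\U$, which is the potential argument of~\cite{E19}.

A \emph{proposal matrix} is a symmetric nonnegative matrix $Q$ with zero diagonal and row sums $1$. It defines the following \emph{swap process}. Initially, each vertex is orange with probability $p$, independently. Each ordered pair $(u,v)$ is then \emph{proposed} at the times of an independent Poisson process of rate $Q_{uv}$. The proposal is executed if $u$ is orange, $v$ is blue and the swap is profitable.

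The \emph{local process} has $Q=P$, and the \emph{global process} has $Q_{uv}=1/(n-1)$ for $u\ne v$. They repeatedly perform a uniformly random profitable local swap and a uniformly random profitable swap, respectively, until an equilibrium of the respective kind is reached. We put $\rho=d\max_{u,v}Q_{uv}$. This is small if the possible partners of an agent fill many neighborhoods.

Let $\U(t)=\E\,\U(\sigma(t))$ for $t\in[0,\infty]$. Since $\ip\eta\one$ is conserved and has mean zero, \eqref{eq:U} gives
\[
\U(t)=p^2+q^2+2W(t),\qquad\text{where } W(t)=\E\ip{\eta(t)}{x(t)}.
\]
The function $W$ is nondecreasing, and $W(0)=0$ because $P$ has zero diagonal. We call $2W(\infty)$ the \emph{gain} of the process.

We write $z_+=\max\{z,0\}$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $p$ and, for tori, on $D$. The symbol $\asymp$ means equality up to such constants.

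\subsection{Related Work}

Schelling games were introduced by Chauhan et al.~\cite{CLM18}. Echzell et al.~\cite{E19} studied their convergence, Agarwal et al.~\cite{A20} the existence and quality of swap equilibria, and Kreisel et al.~\cite{K22} their complexity and robustness. The local game is due to Bil\`o et al.~\cite{BBLM}. To our knowledge, no positive lower bound on the gain that is uniform in the neighborhood size was known for either process, even in dimension one.

Random starts have been analyzed for agents who act only when they fall below a tolerance threshold. Brandt et al.~\cite{B12} and Barmpalias et al.~\cite{BEL14} treat unrestricted swaps in dimension one. Immorlica et al.~\cite{I17} treat the two-dimensional torus for thresholds slightly below $\frac12$, with agents who change color instead of swapping. These analyses use local structures that can never be destroyed because their inhabitants are content. Our agents have no threshold, and we use no such structures.

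Two works are closest to ours. Holden and Sheffield~\cite{HS20} consider agents on a lattice who adopt the most common color in a large neighborhood. They describe the early phase, which runs on the time scale $d^{-1/2}$, by an integro-differential equation, and they determine the scaling limit of the final state in dimension one. We use the same early time scale. Bl\"asius et al.~\cite{BFKM21} analyze one simultaneous round of such color changes. They prove a constant increase of the fraction of monochromatic edges on random geometric graphs and a vanishing one on sparse Erd\H os--R\'enyi graphs. Their observation that common neighbors correlate the first decisions of adjacent agents underlies Lemma~\ref{lem:first}. In both models the number of agents of each color is not conserved.

We also use symmetrization and contraction for empirical processes~\cite{LT91,MZ03}, and the standard dyadic (``hyperbolic cross'') decomposition of frequencies.

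\subsection{Our Contribution}

Table~\ref{tab} lists our results. All of them concern two types and the swap process defined above.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
topology & swaps & gain & \\
\midrule
$\mathcal T(D,L,w)$ with $L\ge4w+2$ & local & $\ge c(D,p)$ & Thm.~\ref{thm:local}\\
regular, $d\to\infty$, $d=o(n)$ & global & $\ge\frac2\pi p^2\kappa-o(1)$ & Thm.~\ref{thm:global}\\
regular, $d\to\infty$ & any $Q$ with $\rho\to0$ & $\ge c(p)\kappa^3-o(1)$ & Thm.~\ref{thm:spread}\\
connected, regular, $\kappa\ge\varepsilon$, & within suitable districts & $\ge c(\varepsilon,p)$ & Cor.~\ref{cor:districts}\\
\quad $d$ and $n/d$ large & \quad of bounded diameter & & \\
examples with $\kappa\to1/r$ & any & $\le2pq\kappa+o(1)$ & Prop.~\ref{prop:tight}\\
\bottomrule
\end{tabular}
\caption{Bounds on the expected increase of the average utility over a random placement.}\label{tab}
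\end{table}

Regarding locality, we show that swaps between neighbors suffice to segregate tori of every dimension, for every minority share and uniformly in the radius. This does not follow from stability. Suppose that $m=2w+1$ divides $L$, and color each vertex according to its first coordinate modulo $m$. Then all closed neighborhoods have the same composition, so no local swap is profitable. Yet the average utility is below the random baseline for that composition.

Regarding topology, we show that under unrestricted swaps the clustering coefficient alone forces segregation. No geometry or symmetry is needed. For example, two-dimensional tori with $w\to\infty$ and $L/w\to\infty$ have $\kappa\to\frac9{16}$, so for $p=\frac12$ the expected average utility ends above $0.589$. For the local process, clustering alone is not enough: in a disjoint union of cliques no local swap is ever profitable.

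Our main tool is Theorem~\ref{thm:mono}. It says that $W(t)$, minus its initial linear trend and divided by $t^2$, is almost nondecreasing. So if $W$ beats its linear trend by a constant factor at a time of order $d^{-1/2}$, then it grows quadratically up to a time of order one. This reduces both results to the early phase. Our constant for local swaps is very small, and we make no claim about the size of monochromatic regions.

\section{Game Dynamics}\label{sec:dyn}

In this section $G$ is any regular graph and $Q$ is any proposal matrix. From the effect of a single swap we get
\begin{equation}\label{eq:Wprime}
W'(t)=\frac2n\,\E\sum_{u,v}Q_{uv}\,\sigma_u(t)(1-\sigma_v(t))\,\bigl(x_v(t)-x_u(t)-P_{uv}\bigr)_+ .
\end{equation}
For small $t$ most agents have not moved. This suggests the definitions
\[
b_{uv}=\sigma_u(0)(1-\sigma_v(0)),\qquad B(y)=\frac1n\sum_{u,v}Q_{uv}b_{uv}(y_v-y_u)_+,\qquad a(t)=\E B(x(t)).
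\]
Let $s(t)=\sigma(t)-\sigma(0)$. As $W(0)=0$ and $P$ is symmetric,
\begin{equation}\label{eq:split}
W(t)=\E\ip{s(t)}{x(t)}+\E\ip{\eta(0)}{x(t)}=\E\ip{s(t)}{x(t)}+\E\ip{s(t)}{x(0)}.
\end{equation}

The idea is to evaluate the past swaps by the present neighborhoods $x(t)$. Their value $\ip{s(t)}{x(t)}$ is at most that of the best selection among the past proposals, which is about $tB(x(t))$. The present swaps make the best selection, so $W'\approx2a$. This bounds $W$ by its own derivative, with a sharp constant.

The obstacle is that $x(t)$ depends on the past proposals. We overcome it with the contraction principle~\cite{LT91,MZ03}, whose short proof we include.

\begin{lemma}\label{lem:contr}
Let $h,l_1,\dots,l_k$ be bounded real functions on a set, let $\varphi_1,\dots,\varphi_k$ be $1$-Lipschitz, and let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs. Then
\[
\E\sup_z\Bigl(h(z)+\sum_i\epsilon_i\varphi_i(l_i(z))\Bigr)\le\E\sup_z\Bigl(h(z)+\sum_i\epsilon_il_i(z)\Bigr).
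\]
\end{lemma}

\begin{proof}
Remove the $\varphi_i$ one at a time, conditioning on the other signs and absorbing their terms in $h$. This reduces the claim to $k=1$. The left side is then at most $\frac12\sup_{z,z'}(h(z)+h(z')+|l_1(z)-l_1(z')|)$. By symmetry the absolute value can be dropped, which gives the right side.
\end{proof}

Fix $t\in[0,1]$ and put $\ell=t+d^{-1/2}$. Let $K_{uv}$ be the number of proposals of $(u,v)$ up to time $t$, and let
\[
T_v=\sum_u(K_{uv}+K_{vu}),\qquad Y_v=|x_v(0)|+(PT)_v .
\]
The vector $T$ is independent of $\sigma(0)$, and $\E T_v=2t$. The variable $(PT)_v$ has mean $2t$ and variance at most $4t/d$, and $x_v(0)$ has mean zero and variance $pq/d$. Hence
\begin{equation}\label{eq:env}
|s_v(t)|\le T_v,\qquad |x_v(0)|,|x_v(t)|\le Y_v,\qquad \E Y_v^2\le C\ell^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
For $t\in[0,1]$ the following hold.
\begin{itemize}
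\item[(i)] $W'(t)\ge2a(t)-C\ell^2$.
\item[(ii)] $\E\ip{s(t)}{x(0)}\le ta(0)+Ct\ell^2$.
\item[(iii)] If $t\ge1/d$, then $\E\ip{s(t)}{x(t)}\le ta(t)+Ct\ell^2+Ct^{5/4}d^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The $K_{uv}$ are independent Poisson variables. Thus $\E[K_{uv}f(K)]=tQ_{uv}\,\E f(K^{+})$, where $K^+$ has one additional proposal of $(u,v)$. An additional proposal raises every entry of $Y$ by at most $2/d$. Therefore
\begin{equation}\label{eq:mecke}
\E\bigl[(T_u+T_v)(Y_u+Y_v)\bigr]\le Ct\ell .
\end{equation}
We have $\sigma_u(t)(1-\sigma_v(t))\ge b_{uv}-T_u-T_v$ and $P_{uv}\le1/d\le\ell^2$. So (i) follows from \eqref{eq:Wprime}, \eqref{eq:env} and \eqref{eq:mecke}.

Let $y$ be $x(0)$ or $x(t)$. Then $n\ip{s(t)}y$ is the sum of $y_v-y_u$ over all executed proposals $(u,v)$. If such a proposal has $b_{uv}=0$, then an earlier proposal involved $u$ or $v$, so $T_u+T_v\ge3$. Hence
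\begin{equation}\label{eq:past}
n\ip{s(t)}{y}\le\sum_{u,v}K_{uv}b_{uv}(y_v-y_u)_++\sum_{u,v}K_{uv}(T_u+T_v-2)(Y_u+Y_v).
\end{equation}
By the Poisson identity and \eqref{eq:mecke}, the second sum has mean at most $Cnt^2\ell\le Cnt\ell^2$. For $y=x(0)$, the first sum has mean $nta(0)$ by independence. This proves (ii).

For (iii), condition on $\sigma(0)$. For $z\in[-1,1]^V$ and $r\in\mathbb R$ define
\[
l_{uv}(z)=(Pz)_v-(Pz)_u,\qquad\varphi_{uv}(r)=b_{uv}\bigl(x_v(0)-x_u(0)+r\bigr)_+ .
\]
For $y=x(t)$, the first sum in \eqref{eq:past} equals $ntB(x(t))+\sum_{u,v}(K_{uv}-tQ_{uv})\varphi_{uv}(l_{uv}(s(t)))$. Let $\zeta>0$. Since $\E\sum_v|s_v(t)|\le2tn$, the mean of the last sum is at most $2\zeta tn+\Xi$, where
\[
\Xi=\E\sup_{z\in[-1,1]^V}\Bigl(\sum_{u,v}(K_{uv}-tQ_{uv})\varphi_{uv}(l_{uv}(z))-\zeta\sum_v|z_v|\Bigr).
\]
By Jensen's inequality, $\Xi$ does not decrease if $tQ$ is replaced by an independent copy $K'$ of $K$. We can generate $K-K'$ by drawing a Poisson family of pairs $(u_i,v_i)$ with intensity $2tQ$ and giving them independent uniform signs $\epsilon_i$. Lemma~\ref{lem:contr}, applied conditionally on the pairs, yields
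\[
\Xi\le\E\sup_z\sum_v\bigl(Z_vz_v-\zeta|z_v|\bigr)=\sum_v\E(|Z_v|-\zeta)_+,\qquad Z_v=\sum_i\epsilon_i(P_{v_iv}-P_{u_iv}).
\]
Here $dZ_v$ is a sum of a Poisson number of independent signs, and that number has mean $\mu\le4td$. Its fourth moment is $\mu+3\mu^2\le52(td)^2$, because $td\ge1$. As $(|Z_v|-\zeta)_+\le Z_v^4/\zeta^3$, we obtain $\Xi\le52nt^2/(d^2\zeta^3)$. The choice $\zeta=t^{1/4}d^{-1/2}$ proves (iii).
\end{proof}

\noindent We can now prove the monotonicity formula. Define
\[
H(t)=\frac{W(t)-2ta(0)}{t^2}.
\]

\begin{theorem}\label{thm:mono}
For every $d$-regular graph, every proposal matrix, and all $\tau,t$ with $1/d\le\tau/\sqrt d\le t\le1$,
\[
\frac{W(t)}{t^2}\ \ge\ H(t)\ \ge\ H\bigl(\tau/\sqrt d\bigr)-C\bigl(t+\tau^{-1}d^{-1/2}+\tau^{-3/4}d^{-1/8}\bigr).
\]
\end{theorem}

\begin{proof}
The first inequality holds because $a(0)\ge0$. For $t\in[1/d,1]$, equation \eqref{eq:split} and Lemma~\ref{lem:basic} give
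\[
2W(t)\le tW'(t)+2ta(0)+Ct\ell^2+Ct^{5/4}d^{-1/2}.
\]
Therefore
\[
H'(t)=\frac{tW'(t)+2ta(0)-2W(t)}{t^3}\ge-C\bigl(1+d^{-1}t^{-2}+d^{-1/2}t^{-7/4}\bigr).
\]
Integrating from $\tau/\sqrt d$ to $t$ gives the second inequality.
\end{proof}

\section{Segregation Strength}

By Theorem~\ref{thm:mono}, it suffices to find a constant $\tau$ for which $H(\tau/\sqrt d)$ is at least a positive constant. If $\rho$ is small, a small $\tau$ works. For local swaps we use a large $\tau$.

\subsection{Regular Graphs}

In this subsection, asymptotic statements refer to an arbitrary sequence of regular graphs and proposal matrices with $d\to\infty$ and $\rho\to0$. Let $e_v$ be the unit vector of $v$. The initial direction of the process is described by
\[
g=\sum_{u,v}Q_{uv}b_{uv}\one\{x_v(0)>x_u(0)\}\,(e_v-e_u)\in[-1,1]^V .
\]
We first show that clustering makes this direction correlated along edges.

\begin{lemma}\label{lem:first}
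$\E\ip g{Pg}\ge p^2q^2\kappa/\pi-o(1)$.
\end{lemma}

\begin{proof}
All variables in this proof are taken at time $0$. Let $X=\sqrt{d/(pq)}\,x$, and let $F$ be the standard normal distribution function. Consider distinct vertices $u,u'$ with $\kappa_{uu'}\to k$. By the central limit theorem, $(\sigma_u,\sigma_{u'},X_u,X_{u'})$ converges in law to two independent Bernoulli variables together with an independent standard normal pair of correlation $k$. Since $[0,1]$ is compact, this approximation is uniform over all pairs.

We have $\sum_{u'}\kappa_{uu'}=d$, and so
\begin{equation}\label{eq:overlap}
\sum_{u'}Q_{vu'}\kappa_{uu'}\le\rho\qquad\text{for all }u,v.
\end{equation}
Thus two independent samples $u,u'$ from row $v$ of $Q$ satisfy $\kappa_{uu'}\to0$ in probability. Computing means and variances, we obtain for each fixed $z$ that
\[
\sum_uQ_{vu}\sigma_u\one\{X_u<z\}\to pF(z),\qquad\sum_uQ_{vu}(1-\sigma_u)\one\{X_u>z\}\to q(1-F(z))
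\]
in probability. The sums are monotone in $z$ and $F$ is continuous, so the convergence is uniform in $z$. Substituting $z=X_v$ shows that $\max_v\E|g_v-\hat g_v|\to0$, where
\[
\hat g_v=(1-\sigma_v)\,pF(X_v)-\sigma_v\,q(1-F(X_v)).
\]
Averaging this expression over $\sigma_v$ gives $pq(2F(X_v)-1)$. Hence, for adjacent $u,v$ and a standard normal pair $(Z,Z')$ of correlation $\kappa_{uv}$,
\[
\E g_ug_v=p^2q^2\,\E\bigl[(2F(Z)-1)(2F(Z')-1)\bigr]+o(1).
\]
With two further independent standard normal variables $Z_1,Z_2$, the expectation on the right equals $\E[\operatorname{sgn}(Z-Z_1)\operatorname{sgn}(Z'-Z_2)]$. By Sheppard's formula this is $\frac2\pi\arcsin(\kappa_{uv}/2)\ge\kappa_{uv}/\pi$. Now average over the edges.
\end{proof}

\noindent Next, we show that the process follows this direction for long enough.

\begin{lemma}\label{lem:early}
For every fixed $t\in(0,1]$, we have $W(t)/t^2\ge p^2q^2\kappa/\pi-Ct-o(1)$.
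\end{lemma}

\begin{proof}
Put $\theta=p^2q^2\kappa/\pi$. Fix $\tau\in(0,1]$, and first consider times $t\le\tau/\sqrt d$. We have $B(y)\ge\ip gy$ for all $y$, with equality at $y=x(0)$. Hence
\[
a(t)\ge a(0)+\E\ip{Pg}{s(t)}.
\]
Let $I_{uv}(t)$ indicate that a proposal of $(u,v)$ at time $t$ would be executed. Then
\[
\frac{\mathrm d}{\mathrm dt}\,\E\ip{Pg}{s(t)}=\frac1n\sum_{u,v}Q_{uv}\,\E\bigl[I_{uv}(t)\bigl((Pg)_v-(Pg)_u\bigr)\bigr].
\]
Replacing $I_{uv}(t)$ by $b_{uv}\one\{x_v(0)>x_u(0)\}$ turns the right side into $\E\ip g{Pg}$. The two indicators agree unless $T_u+T_v\ge1$ or
\[
|x_v(0)-x_u(0)|\le1/d+(PT)_u+(PT)_v .
\]
Suppose that $\kappa_{uv}\le\frac12$. Then $d(x_v(0)-x_u(0))$ is the difference of two independent binomial variables with at least $d/2$ trials each. So it takes each integer value with probability at most $C/\sqrt d$. As it is independent of $T$, the indicators differ with probability at most
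\[
4t+C(3+8dt)/\sqrt d\le C\tau+o(1).
\]
By \eqref{eq:overlap}, the pairs with $\kappa_{uv}>\frac12$ have weight at most $2\rho$ in each row of $Q$. Since all entries of $Pg$ lie in $[-1,1]$, Lemma~\ref{lem:first} yields $a(t)\ge a(0)+t(\theta-C\tau-o(1))$, uniformly for $t\le\tau/\sqrt d$.

On this interval $\ell^2\le4/d$. Integrating Lemma~\ref{lem:basic}(i) therefore gives $H(\tau/\sqrt d)\ge\theta-C\tau-o(1)$. The claim follows from Theorem~\ref{thm:mono}, because $\tau$ can be arbitrarily small.
\end{proof}

\begin{theorem}\label{thm:spread}
For every $p\in(0,\frac12]$ there is $c>0$ such that, for all $d$-regular graphs and proposal matrices with $d\to\infty$ and $\rho\to0$,
\[
\U(\infty)\ge\U(1)\ge p^2+q^2+c\kappa^3-o(1).
\]
\end{theorem}

\begin{proof}
By passing to subsequences we may assume that $\kappa\to\kappa_0$. The case $\kappa_0=0$ is trivial. Otherwise, apply Lemma~\ref{lem:early} with $t=p^2q^2\kappa_0/(2\pi C)$, where $C\ge1$ is the constant of that lemma.
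\end{proof}

\noindent In particular, swaps over a bounded distance suffice on every large, connected and clustered regular topology.

\begin{corollary}\label{cor:districts}
For all $p\in(0,\frac12]$ and $\varepsilon>0$ there are $r,d_0,c>0$ with the following property. Let $G$ be connected and $d$-regular with $d\ge d_0$, $n\ge rd$ and $\kappa\ge\varepsilon$. Then $V$ can be partitioned into districts, each of diameter at most $r$ in $G$, such that uniform proposals within districts give $\U(1)\ge p^2+q^2+c$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:spread}, there are $d_0$, $c$ and an integer $k\ge2$ such that the bound holds whenever $d\ge d_0$, $\rho\le2/k$ and $\kappa\ge\varepsilon$. Let $r=12k$. Choose a maximal set of centers at pairwise distance greater than $6k$, and assign each vertex to a nearest center. Every district has diameter at most $r$ and contains the ball of radius $3k$ around its center. Either this ball is $V$, or a shortest path of length $3k$ starts at the center. In the latter case, the path vertices at distances $0,3,\dots,3k-3$ have disjoint neighborhoods inside the ball. So every district has at least $kd$ vertices, and $\rho\le d/(kd-1)\le2/k$.
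\end{proof}

\noindent For the global process, we can continue the monotonicity formula to all times. This gives an explicit bound that is linear in $\kappa$.

\begin{theorem}\label{thm:global}
Fix $p\in(0,\frac12]$. On all $d$-regular graphs with $d\to\infty$ and $d=o(n)$, the global process satisfies
\[
\U(\infty)\ge p^2+q^2+\frac2\pi\,p^2\kappa-o(1).
\]
\end{theorem}

\begin{proof}
Fix $0<t_1<1<t_2$. Let $\phi(t)=(1-e^{-qt})/q$ and $\gamma(t)=\phi'(t)/\phi(t)=q/(e^{qt}-1)$. We will show that
\begin{equation}\label{eq:late}
W'(t)\ge2\gamma(t)W(t)-o(1)\qquad\text{uniformly on }[t_1,t_2].
\end{equation}
This says that $(W/\phi^2)'\ge-o(1)$. Since $\phi(t_1)\le t_1$ and $\rho=d/(n-1)\to0$, Lemma~\ref{lem:early} then gives
\[
W(\infty)\ge W(t_2)\ge\phi(t_2)^2\bigl(p^2q^2\kappa/\pi-Ct_1\bigr)-o(1).
\]
Letting $t_1\to0$ and $t_2\to\infty$ proves the theorem. It remains to prove \eqref{eq:late}.

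\smallskip\noindent\textbf{Step 1: few sets matter.}
As $\operatorname{tr}P^2=n/d$, at most $n/\sqrt d$ eigenvalues of $P$ exceed $d^{-1/4}$ in absolute value. The unit ball in the span of their eigenvectors has a $d^{-1/4}$-net of size at most $(3d^{1/4})^{n/\sqrt d}=e^{o(n)}$. Truncate the entries of the net vectors to $[-1,1]$. For every profile, some resulting vector $\hat x$ satisfies $\|x-\hat x\|_2\le2d^{-1/4}$. Let $\mathcal S$ consist of all level sets $\{v:\hat x_v>\lambda\}$, $\lambda\in\mathbb R$, of these vectors. This is a deterministic family of $e^{o(n)}$ sets, and it contains $V$.

\smallskip\noindent\textbf{Step 2: the inflow into a set.}
For $S\in\mathcal S$ put
\[
y_S=\frac1n\sum_{v\in S}\eta_v,\qquad r_S=\frac1n\sum_{u\notin S,\,v\in S}Q_{uv}\sigma_u(1-\sigma_v).
\]
The drift of $y_S$ is at most $r_S$. Let $M_S$ be the martingale part of $y_S$. The process $ny_S$ has jumps $\pm1$ at total rate at most $n$. So $\exp(\lambda nM_S(t)-\lambda^2nt)$ is a supermartingale for $|\lambda|\le1$. For fixed $\varepsilon\in(0,1)$ it follows that
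\[
\Pr\Bigl[\sup_{t\le t_2}|M_S(t)|>\varepsilon\Bigr]\le2e^{-n\varepsilon^2/(4t_2)}.
\]
By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $S\in\mathcal S$ satisfy $|y_S(0)|\le\varepsilon$ and $\sup_{t\le t_2}|M_S(t)|\le\varepsilon$. We work on this event. Below, $C'$ may depend on $t_1$ and $t_2$.

Let $\alpha=q|S|/n$ and $\beta=p(1-|S|/n)$. Counting the blue agents in $S$ and the orange agents outside $S$ gives $r_S=\frac n{n-1}(\alpha-y_S)(\beta-y_S+y_V)$. Thus $|r_S-R(y_S)|\le2\varepsilon$ for large $n$, where
\[
R(y)=(\alpha-y)_+(\beta-y)_+ .
\]
The function $R$ is nonincreasing and Lipschitz on $[-1,1]$. Let $y^*$ solve $y'=R(y)$ with $y(0)=0$. At the start of a maximal time interval on which $y_S>y^*$, the difference is at most $\varepsilon+1/n$. During the interval, the drift of $y_S$ is at most $R(y^*)+2\varepsilon$. Hence $y_S\le y^*+C'\varepsilon$ on $[0,t_2]$.

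If $\alpha\beta>0$ and $\delta=\alpha-\beta\ne0$, then $y^*(t)=\alpha\beta(e^{\delta t}-1)/(\alpha e^{\delta t}-\beta)$. Therefore
\[
\frac{y^*}{R(y^*)}=\frac{\sinh\delta t}{\delta}+(\alpha+\beta)\,\frac{\cosh\delta t-1}{\delta^2}\le\frac{e^{qt}-1}{q},
\]
because both fractions in the middle increase with $|\delta|$, and $|\delta|\le\alpha+\beta\le q$. So $R(y^*)\ge\gamma y^*$, and by continuity this holds for all $\alpha,\beta$. Combining these estimates gives
\begin{equation}\label{eq:level}
r_S(t)\ge\gamma(t)\,y_S(t)-C'\varepsilon\qquad\text{for all }S\in\mathcal S\text{ and }t\in[t_1,t_2].
\end{equation}

\smallskip\noindent\textbf{Step 3: integration over levels.}
Take the vector $\hat x$ that approximates $x(t)$, and integrate \eqref{eq:level} over its level sets for $\lambda\in[-1,1]$. The result is
\[
\frac1n\sum_{u,v}Q_{uv}\sigma_u(1-\sigma_v)(\hat x_v-\hat x_u)_+\ge\gamma(t)\ip{\eta}{\hat x+\one}-2C'\varepsilon .
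\]
Replacing $\hat x$ by $x(t)$ costs $o(1)$, and $|\ip\eta\one|\le\varepsilon$. All quantities are bounded, so the exceptional event also costs $o(1)$ in expectation. Since $\varepsilon$ is arbitrary, \eqref{eq:Wprime} gives \eqref{eq:late}.
\end{proof}

\noindent For $p=\frac12$, the coefficient of $\kappa$ cannot be improved by more than a factor of $\pi$.

\begin{proposition}\label{prop:tight}
For every integer $r\ge2$ there are regular graphs with $d\to\infty$, $d=o(n)$ and $\kappa\to1/r$ on which every swap process has $\U(\infty)\le p^2+q^2+2pq\kappa+o(1)$.
\end{proposition}

\begin{proof}
Let $m>r$ be prime. Fix $r$ directions in $\mathbb F_m^2$, and join two points if the line through them has one of these directions. Then $d=r(m-1)$, and adjacent vertices have $m-2+(r-1)(r-2)$ common neighbors. So $\kappa\to1/r$ as $m\to\infty$.

The adjacency matrix is $\sum_i(m\Pi_i-I)$, where $\Pi_i$ averages along direction $i$. On vectors of mean zero, the $\Pi_i$ are mutually orthogonal projections. Hence the second eigenvalue of $P$ is $(m-r)/d\le1/r$, and $\ip\eta x\le\|\eta\|_2^2/r+\ip\eta\one^2$. The right side is conserved by swaps and has mean $pq/r+pq/n$.
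\end{proof}

\subsection{Cycles and Grids}

We now turn to the local process on $\mathcal T(D,L,w)$. Let $m=2w+1$, so that $d=m^D-1$, and assume $\nu:=L/m\ge2$. Here $\rho=1$ and the swap partners have overlapping neighborhoods, so Lemma~\ref{lem:first} does not apply. We study the early phase through
\[
\tW(\tau)=d\,W(\tau/\sqrt d),\qquad\ta(\tau)=\sqrt d\,a(\tau/\sqrt d).
\]
We will show that the agents cannot level out the initial fluctuations quickly, and that the welfare they gain in the meantime forces $\tW$ to grow superlinearly.

Throughout, $t=\tau/\sqrt d$ with $\tau\le\tau_{\max}$, where $\tau_{\max}$ is a constant fixed at the end. The terms $o(1)$ refer to $w\to\infty$ and are uniform in $L$ and $\tau$. In the phrase ``for large $w$'', the threshold may depend on $\tau_{\max}$ and on the parameters $J,\varepsilon$ below, but not on $L$. The constants $c,C$ and the thresholds for $\tau$ do not depend on $\tau_{\max}$.

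First, we show that $\ta$ controls the differences of $x$ along all edges.

\begin{lemma}\label{lem:hom}
$\displaystyle\sqrt d\;\E\,\frac1n\sum_{u,v}P_{uv}|x_u(t)-x_v(t)|\le C\,\ta(\tau)+o(1)$.
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt w\rceil$, and let $z$ range over the vectors $(i,0,\dots,0)$ with $0\le i<h$. For adjacent $u,v$, let $\bar b_{uv}$ be the average of $b_{u+z,v+z}$. It has mean $pq$. Its variance is at most $3/h$, since each term shares a vertex with at most two others. By the translation invariance of $P$, the vector $x=x(t)$ satisfies
\[
B(x)\ge\frac1n\sum_{u,v}P_{uv}\bar b_{uv}(x_v-x_u)_+-\frac2h\sum_z\|x_{\cdot+z}-x\|_1 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:env}, replacing $\bar b_{uv}$ by $pq$ changes the mean by $O(\ell/\sqrt h)=o(d^{-1/2})$. The symmetric difference of $N_v$ and $N_{v+z}$ has size $\delta d$ with $\delta=O(h/w)$. Hence $\E|x_{v+z}-x_v|\le\sqrt{\delta/d}+2t\delta=o(d^{-1/2})$. Finally, $\sum P_{uv}|x_u-x_v|=2\sum P_{uv}(x_v-x_u)_+$.
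\end{proof}

The eigenvectors of $P$ are the characters $\chi_k(v)=e^{2\pi\mathrm ik\cdot v/L}$, with integers $k_i\in(-L/2,L/2]$. The eigenvalues are
\[
\lambda_k=\frac{m^D\mu_k-1}{d},\qquad\text{where }\mu_k=\prod_{i=1}^D\frac{\sin(\pi k_i/\nu)}{m\sin(\pi k_i/L)}
\]
and factors with $k_i=0$ equal $1$. In particular, $|\lambda_k-\mu_k|\le2/d$. We write $\ssum_k=\frac dn\sum_k$ and note that $d/n\asymp\nu^{-D}$.

For a real even function $f$ of the frequency, let $\M_f$ be the real symmetric operator with $\M_f\chi_k=f_k\chi_k$. The independence of the initial colors gives
\begin{equation}\label{eq:trace}
d\,\E\ip{\M_f\eta(0)}{\M_{f'}\eta(0)}=pq\ssum_kf_kf'_k .
\end{equation}
If $f_0=0$, put $\|f\|_*^2=\ssum_{k\ne0}f_k^2/(1-\lambda_k)$. The next lemma bounds the correlation of $x(t)$ with the initial colors.

\begin{lemma}\label{lem:test}
Let $J\ge1$ and $\tau\le2^J$. For large $w$ and every real even $f$ with $f_0=0$,
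\[
d\,\bigl|\E\ip{\M_f\eta(0)}{x(t)}\bigr|\le C\|f\|_*\bigl(\sqrt J\,\ta(\tau)+2^{-J}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $f\ne0$. Let $A=\{-w,\dots,w\}^D$, so that $1-\lambda_k=\frac1{2d}\sum_{z\in A}|1-\chi_k(z)|^2$. For $z\in A$, at least $2^{-D}|A|$ points $z'\in A$ satisfy $z-z'\in A$. Averaging the inequality
\[
|1-\chi_k(z)|^2\le2|1-\chi_k(z')|^2+2|1-\chi_k(z-z')|^2
\]
over these points gives $|1-\chi_k(z)|^2\le C(1-\lambda_k)$.

Let $\psi=\M_{f/(1-\lambda)}\eta(0)$, where the multiplier is zero at $k=0$. Then
\[
\ip{\M_f\eta(0)}{x}=\ip{(I-P)\psi}{x}=\frac1{2n}\sum_{u,v}P_{uv}(\psi_u-\psi_v)(x_u-x_v).
\]
For adjacent $u,v$, the difference $\psi_u-\psi_v$ is a linear form in the entries of $\eta(0)$. By Parseval's identity, its squared coefficients sum to
\[
\frac1n\sum_{k\ne0}\frac{f_k^2\,|1-\chi_k(u-v)|^2}{(1-\lambda_k)^2}\le\frac{C\|f\|_*^2}{d}.
\]
By Hoeffding's inequality, $\xi=\sqrt d\,|\psi_u-\psi_v|/\|f\|_*$ satisfies $\Pr[\xi>y]\le2e^{-cy^2}$. So there is a constant $C_1$ with $\E[\xi^2\one\{\xi>C_1\sqrt J\}]\le2^{-4J}$. The Cauchy--Schwarz inequality and \eqref{eq:env} now give
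\[
\E\bigl[\xi\,|x_u(t)-x_v(t)|\bigr]\le C_1\sqrt J\;\E|x_u(t)-x_v(t)|+C2^{-2J}(1+\tau)/\sqrt d .
\]
Average over the edges and apply Lemma~\ref{lem:hom}. For large $w$, its error term is absorbed by $2^{-J}$.
\end{proof}

We group the frequencies into blocks. A coordinate $k_i$ has \emph{level} $0$ if $|k_i|<\nu$, and level $j_i\ge1$ if $2^{j_i-1}\nu\le|k_i|<2^{j_i}\nu$. Let $\Lambda_j$ be the set of frequencies with level vector $j=(j_1,\dots,j_D)$, and call $|j|=\sum_ij_i$ their \emph{total level}.

\begin{lemma}\label{lem:blocks}
For every level vector $j$, we have $\ssum_{\Lambda_j}1\le C2^{|j|}$, and $|\mu_k|\le2^{-|j|}$ on $\Lambda_j$. If $2^{|j|+1}\le m$, then $\bigl|\ssum_{\Lambda_j}\mu_k\bigr|\le C2^{-|j|}$. If in addition all $j_i\ge2$, then $\ssum_{\Lambda_j}\mu_k^2\ge c2^{-|j|}$.
\end{lemma}

\begin{proof}
All quantities factor over the coordinates, so let $D=1$. Level $j$ contains at most $3\cdot2^j\nu$ integers, and the claims for $j=0$ follow.

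Let $j\ge1$. By symmetry, consider only positive $k$ of level $j$. The weights $1/(m\sin(\pi k/L))$ decrease with $k$ and lie between $2^{-j}/\pi$ and $2^{-j}$. This gives the bound on $|\mu_k|$. A sum of $\sin(\pi k/\nu)$ over consecutive integers has absolute value at most $1/\sin(\pi/(2\nu))\le\nu$. Summation by parts thus gives $|\sum\mu_k|\le\nu2^{-j}$.

If $2^{j+1}\le m$, at least $2^{j-1}\nu-1$ positive frequencies have level $j$. A sum of $\cos(2\pi k/\nu)$ over consecutive integers has absolute value at most $1/\sin(\pi/\nu)\le\nu/2$. For $j\ge2$ we get
\[
\sum\sin^2(\pi k/\nu)\ge\tfrac12\bigl(2^{j-1}\nu-1-\nu/2\bigr)\ge2^{j-3}\nu .
\]
Together with the lower bound on the weights, this proves the last claim.
\end{proof}

For $J\ge2D$, the number of level vectors with $|j|=J$ is $\asymp J^{D-1}$, and this remains true if all entries must be at least $2$. Define
\[
r_J=2^{-J/2}J^{(D-1)/2}.
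\]
Note also that, for large $w$, we have $\lambda_k\le\frac23$ outside the block $\Lambda_0$. We can now show that the initial fluctuations decay only slowly.

\begin{lemma}\label{lem:lower}
There is a constant $\tau_0>1$ such that, for large $w$ and $\tau_0\le\tau\le\tau_{\max}$,
\[
\tau\,\ta(\tau)\ge c(\log\tau)^{D-3/2}.
\]
\end{lemma}

\begin{proof}
Let $J\ge2D$. Let $f_k=\lambda_k$ on the frequencies of total level $J$, and $f_k=0$ elsewhere. By Lemma~\ref{lem:blocks}, for large $w$ we have $\ssum f_k^2\asymp r_J^2$, $\|f\|_*\le Cr_J$ and $|f_k|\le2^{1-J}$.

Put $y=\M_f\eta(0)$. By \eqref{eq:trace}, $d\,\E\ip y{x(0)}\ge cr_J^2$. Since $|s_v(t)|\le T_v$ and $T$ is independent of $y$,
\[
d\,\bigl|\E\ip{y}{Ps(t)}\bigr|\le2td\,\E\|Py\|_1\le2\tau\Bigl(\ssum_kf_k^4\Bigr)^{1/2}\le C\tau2^{-J}r_J .
\]
Hence there is a constant $c_1>0$ such that $d\,\E\ip y{x(t)}\ge cr_J^2$ whenever $\tau\le c_12^Jr_J$.

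Choose the least $J\ge2D$ with $\tau\le c_12^Jr_J$. If $\tau_0$ is large, then $J\asymp\log\tau$, $\tau\le2^J$ and $2^Jr_J\asymp\tau$. The last relation means that $r_J\asymp J^{D-1}/\tau$. Lemma~\ref{lem:test} gives $cr_J\le\sqrt J\,\ta(\tau)+2^{-J}$. Since $2^{-J}/r_J\to0$ as $J\to\infty$, we get $\ta(\tau)\ge cr_J/\sqrt J$ for large $\tau_0$, which is the claim.
\end{proof}

\noindent The same decomposition improves on Lemma~\ref{lem:basic}(ii). It replaces a term that is linear in $\tau$ by a polylogarithmic one.

\begin{lemma}\label{lem:upper}
For every $\varepsilon\in(0,\infty)$ there is a constant $\tau(\varepsilon)$ such that, for large $w$ and $\tau(\varepsilon)\le\tau\le\tau_{\max}$,
\[
\tW(\tau)\le(1+\varepsilon)\,\tau\,\ta(\tau)+C\varepsilon^{-1}(\log\tau)^{D-1/2}.
\]
Here $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:split} and Lemma~\ref{lem:basic}(iii),
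\[
\tW(\tau)\le\tau\,\ta(\tau)+d\,\E\ip{\eta(0)}{x(t)}+o(1).
\]
Let $J\ge2$ satisfy $\tau\le2^J$. Let $\Lambda$ be the set of frequencies of total level at most $J$ with $\lambda_k\le1-2^{-J}$. For large $w$, the last condition removes frequencies only from $\Lambda_0$. Lemma~\ref{lem:blocks} and $|\lambda_k-\mu_k|\le2/d$ therefore give, for large $w$,
\begin{equation}\label{eq:cross}
\|\one_\Lambda\|_*^2\le C2^JJ^{D-1},\qquad\Bigl|\ssum_{k\in\Lambda}\lambda_k\Bigr|\le C,\qquad\ssum_{k\notin\Lambda}\lambda_k^2(1-\lambda_k)\le Cr_J^2 .
\end{equation}
Indeed, $\Lambda_0$ contributes at most $C2^J$, $C$ and $C2^{-J}$ to these three quantities. Up to $o(1)$, the other blocks contribute at most $C\sum_{i\le J}i^{D-1}2^i$, $C\sum_{i\le J}i^{D-1}2^{-i}$ and $C\sum_{i>J}i^{D-1}2^{-i}$, respectively.

Let $\Pi=\M_{\one_\Lambda}$ and $y=(I-\Pi)x(0)$. Then
\[
\ip{\eta(0)}{x(t)}=\ip{\Pi\eta(0)}{x(t)}+\ip{\eta(0)}{y}+\ip{y}{s(t)}.
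\]
We bound $d$ times the mean of each term.
\begin{itemize}
\item For the first term, Lemma~\ref{lem:test} and \eqref{eq:cross} give the bound $C(R_J\ta(\tau)+1)$, where $R_J=2^{J/2}J^{D/2}$.
\item For the second term, \eqref{eq:trace} and $\operatorname{tr}P=0$ give the value $-pq\ssum_{k\in\Lambda}\lambda_k\le C$.
\item For the third term, $n\ip y{s(t)}\le\sum_{u,v}K_{uv}|y_u-y_v|$, and $K$ is independent of $y$. The Cauchy--Schwarz inequality, \eqref{eq:trace} and \eqref{eq:cross} give the bound $td\,(2\,\E\ip y{(I-P)y})^{1/2}\le C\tau r_J$.
\end{itemize}
Thus, for a constant $C_2$,
\[
\tW(\tau)\le(\tau+C_2R_J)\,\ta(\tau)+C\tau r_J+C .
\]
Choose the largest $J$ with $C_2R_J\le\varepsilon\tau$. If $\tau(\varepsilon)$ is large, then $2\le\log_2\tau\le J\le3\log_2\tau$. By maximality, $R_J\ge c\varepsilon\tau$. Since $R_Jr_J=J^{D-1/2}$, we get $\tau r_J\le C\varepsilon^{-1}(\log\tau)^{D-1/2}$. The additive constant is absorbed by increasing $\tau(\varepsilon)$.
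\end{proof}

\noindent These two lemmas and the monotonicity formula yield our result on local swaps.

\begin{theorem}\label{thm:local}
For all $D\ge1$ and $p\in(0,\frac12]$ there is $c>0$ such that, for all $w\ge1$ and $L\ge4w+2$, the local process on $\mathcal T(D,L,w)$ satisfies
\[
\U(\infty)\ge\U(1)\ge p^2+q^2+c .
\]
\end{theorem}

\begin{proof}
First let $w$ be large. Lemma~\ref{lem:basic}(i) gives $\tW'\ge2\ta-o(1)$. By Lemma~\ref{lem:lower}, $\ta$ is bounded away from zero on $[\tau_0,\tau_{\max}]$. Hence $\tW'\ge\frac{15}8\ta$ on this interval. We improve the lower bound on $\tW$ in three steps, always for $\tau\le\tau_{\max}$.

\smallskip\noindent\textbf{Step 1.} Integrating Lemma~\ref{lem:lower} gives $\tW(\tau)\ge c(\log\tau)^{D-1/2}$ for $\tau\ge\tau_0^2$.

\smallskip\noindent\textbf{Step 2.} Apply Lemma~\ref{lem:upper} with a constant $\varepsilon$ so large that its last term is at most half of the bound from Step~1. This gives $\tau\,\ta(\tau)\ge c(\log\tau)^{D-1/2}$ for all $\tau$ above a constant $\tau_1\ge\tau_0^2$. Integrating again gives $\tW(\tau)\ge c(\log\tau)^{D+1/2}$ for $\tau\ge\tau_1^2$.

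\smallskip\noindent\textbf{Step 3.} Apply Lemma~\ref{lem:upper} with $\varepsilon=\frac18$. By Step~2, there is a constant $\tau_2\ge\max\{\tau_1^2,\tau(\frac18)\}$ above which $\tW\ge1$ and the last term of that lemma is at most $\tW/10$. There we have $\tau\,\ta\ge\frac45\tW$, and so $\tW'\ge\frac3{2\tau}\tW$. It follows that $\tW(\tau)\ge(\tau/\tau_2)^{3/2}$ for $\tau\ge\tau_2$.

\smallskip
The constant $\tau_2$ depends only on $D$ and $p$, so we may fix $\tau_{\max}=9\tau_2^3$. Then $\tW(\tau_{\max})\ge3\tau_{\max}$. Moreover, $\ta(0)\le2\sqrt d\,\E|x_v(0)|\le1$. Therefore
\[
H\bigl(\tau_{\max}/\sqrt d\bigr)=\frac{\tW(\tau_{\max})-2\tau_{\max}\ta(0)}{\tau_{\max}^2}\ge\frac1{\tau_{\max}} .
\]
Let $C\ge1$ be the constant of Theorem~\ref{thm:mono}, and let $t_*=1/(2C\tau_{\max})$. That theorem gives $W(1)\ge W(t_*)\ge t_*^2/(4\tau_{\max})$ for all $w\ge w_0(D,p)$.

Finitely many radii $w<w_0$ remain. For a vertex $u$, let $v=u+(1,0,\dots,0)$. Consider the event that $N_v\setminus N_u$ is initially orange, that $N_u\setminus N_v$ is initially blue, and that exactly one proposal up to time $1$ involves $N_u\cup N_v$, namely $(u,v)$. Its probability has a positive lower bound independent of $L$. The set $N_v\setminus N_u$ contains $u$ and at least one more vertex, and $v\in N_u\setminus N_v$. So on this event the proposal is executed. Hence the expected number of swaps up to time $1$ is at least $cn$. Each of them raises $\ip\eta x$ by at least $2/(dn)$, and $d$ is bounded. This completes the proof.
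\end{proof}

\section{Conclusion and Open Problems}

We have shown that selfish swaps turn a random placement of two types into a measurably segregated one. Local swaps do so on Moore tori of every dimension. Unrestricted swaps do so on all regular graphs with $1\ll d\ll n$ whose clustering coefficient is bounded away from zero. The bounds of Theorems~\ref{thm:spread} and~\ref{thm:local} are reached after $n$ proposals in expectation. They persist under any later sequence of profitable swaps, because each such swap increases the average utility.

The main open problem is to characterize the regular graphs on which local swaps segregate. Theorem~\ref{thm:mono} applies to all of them, but our analysis of the early phase uses the Fourier decay of box neighborhoods, and it does not cover Euclidean disks. It is also open whether the gain of the local process stays below that of the global one by a constant, and how large the monochromatic regions become. Finally, with three or more types, or on irregular graphs, the two partners of a swap no longer gain the same amount. A different monotone quantity would be needed there.

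\begin{thebibliography}{99}

\bibitem{A20}
A.~Agarwal, E.~Elkind, J.~Gan, and A.~A. Voudouris.
Swap stability in Schelling games on graphs.
In \emph{AAAI}, 2020. arXiv:1909.02421.

\bibitem{BEL14}
G.~Barmpalias, R.~Elwes, and A.~Lewis-Pye.
Digital morphogenesis via Schelling segregation.
In \emph{FOCS}, pages 156--165, 2014.

\bibitem{BBLM}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Topological influence and locality in swap Schelling games.
In \emph{MFCS}, pages 15:1--15:15, 2020. Journal version in \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022. arXiv:2005.02752.

\bibitem{BFKM21}
T.~Bl\"asius, T.~Friedrich, M.~S. Krejca, and L.~Molitor.
The flip Schelling process on random geometric and Erd\H os--R\'enyi graphs.
arXiv:2102.09856, 2021.

\bibitem{B12}
C.~Brandt, N.~Immorlica, G.~Kamath, and R.~Kleinberg.
An analysis of one-dimensional Schelling segregation.
In \emph{STOC}, pages 789--804, 2012.

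\bibitem{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
Schelling segregation with strategic agents.
In \emph{SAGT}, pages 137--149, 2018.

\bibitem{E19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
Convergence and hardness of strategic Schelling segregation.
In \emph{WINE}, 2019. arXiv:1907.07513.

\bibitem{HS20}
N.~Holden and S.~Sheffield.
Scaling limits of the Schelling model.
\emph{Probability Theory and Related Fields}, 176:219--292, 2020.

\bibitem{I17}
N.~Immorlica, R.~Kleinberg, B.~Lucier, and M.~Zadimoghaddam.
Exponential segregation in a two-dimensional Schelling model with tolerant individuals.
In \emph{SODA}, pages 984--993, 2017.

\bibitem{K22}
L.~Kreisel, N.~Boehmer, V.~Froese, and R.~Niedermeier.
Equilibria in Schelling games: Computational hardness and robustness.
In \emph{AAMAS}, 2022. arXiv:2105.06561.

\bibitem{LT91}
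M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MZ03}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem{Sch71}
T.~C. Schelling.
Dynamic models of segregation.
\emph{Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
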